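\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{hypo}{Hypothesis}

\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\lmmt}{\overline{\lambda}\mu\tmu}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lmmtR}{\lmmt_{\R}}
\newcommand{\cmd}[2]{\langle #1 \,|\, #2\rangle}
\newcommand{\imp}{\Rightarrow}
\newcommand{\fail}{\mathfrak{f}}
\newcommand{\fx}{\mathsf{x}}
\newcommand{\fy}{\mathsf{y}}
\newcommand{\fz}{\mathsf{z}}
\newcommand{\fw}{\mathsf{w}}
\newcommand{\ft}{\mathsf{t}}
\newcommand{\fu}{\mathsf{u}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\rw}{\longrightarrow}
\newcommand{\rk}{\to_{\mathrm{rk}}}
\newcommand{\may}{\rightsquigarrow}
\newcommand{\pole}{{\bot\!\!\!\bot}}
\newcommand{\pr}[1]{\mathrm{#1}}
\newcommand{\Ack}{\mathrm{Ack}}
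\newcommand{\val}{\mathrm{val}}
\newcommand{\All}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\title{Superdeduction Modulo Can Diverge\\
Although Every Static Evaluation Order Terminates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut-elimination in classical sequent calculus is non-deterministic, whereas its
usual readings in the $\lambda$-calculus fix an evaluation order. We show that
this difference can decide whether a theory is strongly normalising. We
construct a finite, confluent and terminating system of term and proposition
rewrite rules whose proofs are all strongly normalising under every
\emph{static evaluation order}. By this we mean that cuts are resolved by
numerical priorities attached once and for all to the variables, as in
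call-by-name, call-by-value and polarised reduction. Minimal natural deduction
is also strongly normalising modulo every translation of the system that
replaces the connectives by fixed implicational templates, such as a
double-negation translation. Nevertheless, a well-typed proofterm of the
unrestricted $\lmmt$-calculus has an infinite reduction, both in deduction
modulo and in superdeduction modulo the term rules.
\end{abstract}

\section{Introduction}

\paragraph{Superdeduction} \cite{BHK} and deduction modulo \cite{DHK} are two
ways of building a first-order theory into a proof system. In both, the theory
is a rewrite system $\R$, made of term rules and of proposition rules
$P\rw\varphi$ with $P$ atomic. Deduction modulo identifies the formulas related
by the congruence $\equiv$ that $\R$ generates. Superdeduction instead compiles
each proposition rule into left and right inferences for $P$. As in
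\emph{superdeduction modulo} \cite{H08}, we let the term rules act as
conversions in both settings.

Houtmann \cite{H11} gave superdeduction a proofterm language based on the
$\lmmt$-calculus of Curien and Herbelin \cite{CH}. His strong normalisation
theorem concerns a class of systems without function symbols in their left-hand
sides. He proposed to look for the computational content of superdeduction in
the $\lambda$-calculus, in pattern matching and in focusing. These readings fix
an evaluation order, which $\lmmt$ does not. We ask whether they account at
least for termination. If all the proofs of a theory terminate under each such
order, do they terminate in $\lmmt$? We shall see that the answer is no. Let us
first make the question precise.

\paragraph{The $\lmmt$-calculus} has commands, terms and environments:
\[
c ::= \cmd{\pi}{e},\qquad
\pi ::= x \mid \lambda x.\pi \mid \lambda\fx.\pi \mid \mu\alpha.c,\qquad
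e ::= \alpha \mid \pi\cdot e \mid \ft\cdot e \mid \fail \mid \tmu x.c .
\]
Sans-serif letters stand for first-order variables and terms. Formulas are
built from atoms with $\bot$, $\imp$ and $\forall$. Figure~\ref{fig} gives the
typing rules and the reduction $\to$, which may be applied in any context.
Typing up to $\equiv$ yields \emph{$\lmmt$ modulo $\R$}.

\begin{figure}[t]
\[
\begin{array}{c}
\Gamma,x:A\vdash x:A\mid\Delta \qquad
\Gamma\mid\alpha:A\vdash\alpha:A,\Delta \qquad
\Gamma\mid\fail:\bot\vdash\Delta\\[3mm]
\dfrac{\Gamma\vdash\pi:A\mid\Delta\quad\Gamma\mid e:A\vdash\Delta}
      {\cmd{\pi}{e}\rhd\Gamma\vdash\Delta}\qquad
\dfrac{c\rhd\Gamma\vdash\alpha:A,\Delta}{\Gamma\vdash\mu\alpha.c:A\mid\Delta}\qquad
\dfrac{c\rhd\Gamma,x:A\vdash\Delta}{\Gamma\mid\tmu x.c:A\vdash\Delta}\\[5mm]
\dfrac{\Gamma,x:A\vdash\pi:B\mid\Delta}{\Gamma\vdash\lambda x.\pi:A\imp B\mid\Delta}\qquad
\dfrac{\Gamma\vdash\pi:A\mid\Delta\quad\Gamma\mid e:B\vdash\Delta}
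      {\Gamma\mid\pi\cdot e:A\imp B\vdash\Delta}\\[5mm]
\dfrac{\Gamma\vdash\pi:A\mid\Delta}{\Gamma\vdash\lambda\fx.\pi:\forall\fx.A\mid\Delta}
\ \fx\notin\mathcal{FV}(\Gamma,\Delta)\qquad
\dfrac{\Gamma\mid e:A[\ft/\fx]\vdash\Delta}{\Gamma\mid\ft\cdot e:\forall\fx.A\vdash\Delta}\\[6mm]
\cmd{\lambda x.\pi}{\pi'\cdot e}\to\cmd{\pi[\pi'/x]}{e}\qquad
\cmd{\lambda\fx.\pi}{\ft\cdot e}\to\cmd{\pi[\ft/\fx]}{e}\\[1mm]
\cmd{\mu\alpha.c}{e}\to c[e/\alpha]\qquad
\cmd{\pi}{\tmu x.c}\to c[\pi/x]
\end{array}
\]
\caption{Typing and unrestricted reduction}\label{fig}
\end{figure}

We need the superdeduction calculus $\lmmtR$ of \cite{H11} only for rules
\begin{equation}\label{shape}
r:\ P\rw\forall\bar\fz.(A_1\imp\dots\imp A_m\imp B)
\end{equation}
where $A_1,\dots,A_m,B$ are atoms and the right-hand side is not an atom. Each
instance of such a rule gives the inferences
\[
\dfrac{c\rhd\Gamma,\bar x:\bar A\vdash\alpha:B,\Delta}
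{\Gamma\vdash r(\bar\fz?,\mu(\bar x,\alpha).c):P\mid\Delta}
\qquad
\dfrac{(c_i\rhd\Gamma\vdash\alpha_i:A_i[\bar\ft/\bar\fz],\Delta)_i\qquad
c'\rhd\Gamma,y:B[\bar\ft/\bar\fz]\vdash\Delta}
{\Gamma\mid r(\bar\ft!,(\tmu(\alpha_i).c_i)_i,\tmu(y).c'):P\vdash\Delta}
\]
with $\bar\fz$ fresh. We take the obvious \emph{interpretations} of the two new
constructs, namely
\[
\lambda\bar\fz.\lambda\bar x.\mu\alpha.c\qquad\text{and}\qquad
\bar\ft\cdot(\mu\alpha_1.c_1)\cdots(\mu\alpha_m.c_m)\cdot\tmu y.c' .
\]
A cut between the new constructs is a \emph{supercut}. It reduces in one step
of $\to$ to either of the two root reducts of
$\cmd{\mu\alpha.c[\bar\ft/\bar\fz][(\mu\alpha_i.c_i/x_i)_i]}{\tmu y.c'}$.

\paragraph{Static evaluation orders} settle the critical pair
$\cmd{\mu\alpha.c}{\tmu x.c'}$ in advance. The following definition lets every
binder have its own priority.

\begin{defi}[Ranked reduction]\label{ranked}
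A \emph{ranking}, or static evaluation order, gives an even natural number
$|x|$ to each term variable and an odd natural number $|\alpha|$ to each
environment variable, free or bound. Renaming and copying preserve ranks. Put
$|\mu\alpha.c|=|\alpha|+1$ and $|\tmu x.c|=|x|+1$. All other non-variable terms
have rank $0$, and all other non-variable environments have rank $1$.
\emph{Ranked reduction} is the contextual closure of
\begin{align*}
\cmd{\mu\alpha.c}{e}&\rk c[e/\alpha]\quad\text{if }|e|\le|\alpha|, &
\cmd{\lambda x.\pi}{\pi'\cdot e}&\rk\cmd{\pi'}{\tmu x.\cmd{\pi}{e}},\\
\cmd{\pi}{\tmu x.c}&\rk c[\pi/x]\quad\text{if }|\pi|\le|x|, &
\cmd{\lambda\fx.\pi}{\ft\cdot e}&\rk\cmd{\pi[\ft/\fx]}{e}
\end{align*}
and, in $\lmmtR$, of the rule sending a supercut to
\[
\cmd{\mu\alpha_1.c_1}{\tmu x_1.\cdots\cmd{\mu\alpha_m.c_m}
{\tmu x_m.\cmd{\mu\alpha.c[\bar\ft/\bar\fz]}{\tmu y.c'}}\cdots}.
\]
\end{defi}

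Without the two side conditions, these rules would simulate every step of
$\to$. The familiar orders give rank $1$ to all environment variables.
Call-by-value gives rank $0$ to all term variables, and call-by-name gives them
rank $2$. For polarised reduction in the style of \cite{DJS,MM}, choose
polarities of formulas that are invariant under substitution and conversion. A
term variable then has rank $0$ if its type is positive, and rank $2$
otherwise.

\paragraph{Translations} are the other route from classical proofs to the
$\lambda$-calculus. In deduction modulo they leave atoms untouched, so that
they can be applied to the rewrite rules \cite{DW03,AH}.

\begin{defi}[Translation schemes]\label{scheme}
A \emph{scheme} $\tau$ consists of formulas $\tau_\bot$, $\tau_\imp[X,Y]$,
$\tau_1[X]$ and $\tau_2[X]$, built with $\imp$ from $\bot$ and the displayed
letters. It acts by $\tau P=P$ on atoms, and by
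\[
\tau\bot=\tau_\bot,\qquad \tau(A\imp B)=\tau_\imp[\tau A,\tau B],\qquad
\tau(\forall\fx.A)=\tau_1[\forall\fx.\tau_2[\tau A]].
\]
The system $\R^\tau$ has the term rules of $\R$, and the rule $P\rw\tau\varphi$
for each rule $P\rw\varphi$ of $\R$.
\end{defi}

The identity, the light double-negation translation of \cite{DW03} and its
iterates are schemes. The target is minimal natural deduction modulo $\R^\tau$.
Its proofterms are $t::=x\mid\lambda x.t\mid t\,t\mid\lambda\fx.t\mid t\,\ft$,
with $\beta$-reduction for both abstractions.

\paragraph{Earlier work} shows that unrestricted reduction calls for its own
proof methods. Its strong normalisation is usually proved with the fixpoint
construction of Barbanera and Berardi \cite{BB,UB,Pol}, and David and Nour have
an arithmetical proof for simple types \cite{DN07}. They also gave untyped
terms of the symmetric $\lambda\mu$-calculus which violate the closure
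properties of ordinary reducibility candidates \cite{DN05}. Lengrand and Miquel
proved that orthogonality does not capture the fixpoint construction \cite{LM}.
These last two results are the closest to ours, but they separate methods of
proof and do not give a theory on which the conclusions differ. In deduction
modulo, Dowek and Werner found a confluent and terminating system with a
non-normalising proof, but that proof already loops in the $\lambda$-calculus
\cite{DW03}. They derive classical cut-elimination from the normalisation of a
translated system, as do Allali and Hermant \cite{AH}. This yields the
existence of cut-free proofs.

In Section~\ref{main} we show that this last method cannot in general yield
strong normalisation. We construct one finite, confluent and terminating system
$\R$, with proposition rules of the shape~\eqref{shape}, such that:
\begin{itemize}
\item minimal natural deduction modulo $\R^\tau$ is strongly normalising for
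every scheme $\tau$ (Theorem~\ref{thA});
\item every well-typed proofterm of $\lmmt$ modulo $\R$, or of $\lmmtR$, is
strongly normalising for $\rk$ under every ranking (Theorem~\ref{thB});
\item in both calculi some well-typed command has an infinite reduction for
$\to$ (Theorem~\ref{thC}).
\end{itemize}
To our knowledge, no theory with these properties was known. The system has
term rules, and function symbols in its left-hand sides, so it lies outside the
class treated in \cite{H11}.

\paragraph{Notations.} Implication associates to the right and application to
the left. A bar denotes a finite sequence, and $\_$ denotes a bound variable
that is not used. SN abbreviates ``strongly normalising'' and PA is Peano
arithmetic. All our reductions of proofterms are finitely branching, so a
proofterm is SN exactly when the lengths of its reductions are bounded.

\section{Locking Yablo's paradox}\label{main}

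In Yablo's paradox \cite{Yab}, each sentence of a sequence says that all later
ones are false. The contradiction needs two facts: ``later'' is transitive, and
every index has a later one. We choose a meaning of ``later'' for which the
second fact is true but very hard to witness. A proof can then keep the paradox
running only if it keeps computing later indices. Unrestricted reduction will
be able to do so, and ranked reduction will not.

\paragraph{The rewrite system.} Let $\Ack$ be the diagonal Ackermann function.
It is increasing, satisfies $\Ack(a)>a$, has a primitive recursive graph,
eventually dominates every primitive recursive function, and is definable in
G\"odel's system T. Write $a\ll b$ when
\begin{quote}
$\Ack(a)\le b$, and every Turing machine whose halting on the empty input has a
PA-proof of code at most $\Ack(a)$ halts within $b$ steps.
\end{quote}
This relation is primitive recursive, and
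\begin{equation}\label{order}
a\ll b\ \text{ implies }\ a<b,\qquad\qquad
a'\le a\ll b\le b'\ \text{ implies }\ a'\ll b'.
\end{equation}
In particular it is transitive. Since PA is sound, for every $a$ there is some
$b$ with $a\ll b$.

By a theorem of Gladstone \cite{Gla}, the primitive recursive functions are
generated from zero, successor and projections by composition and \emph{pure}
recursion, in which the step function does not receive the recursion variable.
Hence there is a finite list of symbols $f$, with term rules
\[
f(\bar\fx,0)\rw \mathsf{g}_f(\bar\fx),\qquad
f(\bar\fx,\fs\fy)\rw \mathsf{h}_f(\bar\fx,f(\bar\fx,\fy)),
\]
and a term $\chi(\fx,\fy)$ over $0$, $\fs$ and these symbols, such that
$\chi(a,b)=0$ in $\mathbb N$ exactly when $a\ll b$. Here
$\mathsf{g}_f(\bar\fx)$ and $\mathsf{h}_f(\bar\fx,\fw)$ are terms over $0$,
$\fs$ and the symbols that precede $f$.

\begin{defi}[The system $\R$]
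The system $\R$ consists of these term rules, of the rules
\begin{align*}
H(\fz)&\rw\forall\fy.\,(E(\fz,\fy)\imp E(\fz,\fs\fy)) &
K&\rw\forall\fx.\,(N(\fx)\imp O)\\
N(\fx)&\rw\forall\fz.\,(H(\fz)\imp E(\fz,0)\imp E(\fz,\fx)) &
M&\rw K\imp O\\
L(0,\fx)&\rw\forall\fy.\,(N(\fy)\imp L(\chi(\fx,\fy),\fy)\imp O) &
U&\rw M\imp M\\
&& V&\rw U\imp O
\end{align*}
and of a rule $E(\mathsf{code}_A(\bar\fx),\fy)\rw\forall\fw.A$ for each formula
$A$ in the finite list
\begin{equation}\label{codes}
N(f(\bar\fx,\fy))\ \text{ for each }f,\qquad U,\qquad U\imp V,\qquad V\imp U,\qquad
L(\fy,\fx),\qquad L(\fy,\fx)\imp O .
\end{equation}
Here $\mathsf{code}_A$ is a new function symbol, $\bar\fx$ lists the free
variables of $A$ other than $\fy$, and $\fw$ is fresh. The atom $O$ has no
rule.
\end{defi}

The rules for $H$, $N$ and $E$ follow the presentation of arithmetic by Dowek
and Werner \cite{DW05}, with induction restricted to the list~\eqref{codes}.
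The vacuous quantifier $\forall\fw$ only ensures the shape~\eqref{shape}. The
atom $L(0,\fx)$ is the Yablo sentence of index $\fx$, with $O$ in the role of
falsity. The first argument of $L$ is a lock: the sentence of index $\fx$ gives
access to that of index $\fy$ only when $\chi(\fx,\fy)$ rewrites to $0$.

Let $\val(\ft)$ be the value of $\ft$ in $\mathbb N$ when variables and codes
are read as $0$. The term rules preserve it.

\begin{lem}\label{conv}
For every scheme $\tau$, the system $\R^\tau$ is confluent and terminating. In
particular, so is $\R$.
\end{lem}

\begin{proof}
The term rules decrease in a multiset path ordering. So an atom terminates if
the atoms that a root step can produce from it terminate. No root step is ever
possible from $O$, or from $E(\fz,\ft)$ with $\fz$ a variable. The same holds
for $L(\chi(\ft,\fy),\fy)$ with $\fy$ a variable, because
$\chi(\val(\ft),0)\neq0$. Termination follows successively for $H(\fz)$ with
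$\fz$ a variable, and for all atoms headed by $N$, $K$, $M$, $U$, $V$, $L$, $E$
and $H$. There are no critical pairs, so the system is confluent.
\end{proof}

As usual, confluence makes $\imp$ and $\forall$ injective and distinct modulo
$\equiv$, which gives subject reduction.

\paragraph{Normalising the translations.} The idea is to pretend that the
sequence of Yablo sentences stops.

\begin{hypo}[for a number $n$]\label{hyp}
For all $a$ and $b$, if $\chi(a,b)=0$ then $a<b$ and $a<n$.
\end{hypo}

This is false for every $n$, but its counterexamples are huge. We show that it
implies normalisation by a comparatively \emph{short} proof.

\begin{lem}\label{short}
Let $t_0$ be well-typed in minimal natural deduction modulo $\R^\tau$. There is
a primitive recursive function which maps each $n$ to a PA-proof of the
statement ``if Hypothesis~\ref{hyp} holds for $n$, then the lengths of the
reductions of $t_0$ are bounded''.
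\end{lem}

\begin{proof}
Fix $n$ and assume the hypothesis. We give the argument in four steps, and
check in a fifth that it can be written in PA as claimed. The \emph{depth} of a
formula is its maximal nesting of $\imp$ and $\forall$. Let $\delta\ge1$ bound
the depths of the right-hand sides of $\R^\tau$.

\smallskip\noindent\emph{Step 1: heights.}
A formula in normal form is \emph{$\fz$-simple} if it has depth at most
$2\delta$ and is built from $\bot$ and atoms $E(\fz,\ft)$ with $\imp$ and with
quantifiers on variables other than $\fz$. It is \emph{basic} if it is $\bot$,
an atom, or $\forall\fz.G$ where $G$ is $\fz$-simple and contains at least one
atom. The \emph{components} of $A\imp B$ are $A$ and $B$. Those of
$\forall\fx.A$ are the normal forms of all the $A[\ft/\fx]$, where $\ft$ may be
open. Components of $\fz$-simple formulas are $\fz$-simple. A formula \emph{has
height at most $k$} if it is basic, or if $k>0$ and all its components have
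height at most $k-1$. These notions apply to arbitrary formulas through their
normal forms.

An induction on depth gives the following. Suppose that $A$ has depth $d$, and
that its atoms have height at most $k$ however the variables bound in $A$ are
instantiated. Then $A$ has height at most $k+d$.

The normal form of $N(\ft)$ is $\tau_1[\forall\fz.G]$, of depth at most
$2\delta$, with $G$ a $\fz$-simple formula. Either $\forall\fz.G$ is basic or
this normal form contains no atom. So $N(\ft)$ has height at most $2\delta$,
and $K$, $M$, $U$, $V$ have height at most $6\delta$.

Next, $L(\fu,\ft)$ has height at most $(k+3)\delta$, where
$k=\max(0,n-\val(\ft))$. We use induction on $k$. The atom is basic unless
$\fu\equiv0$. In that case the atoms of its unfolding instantiate to $O$,
$N(\ft')$ and $L(\chi(\ft,\ft'),\ft')$. The last one is basic unless
$\chi(\ft,\ft')\equiv0$. The hypothesis then gives $\val(\ft)<\val(\ft')$ and
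$\val(\ft)<n$, so the induction hypothesis applies to it.

It follows that atoms headed by $E$ have height at most $(n+7)\delta$, and that
all atoms have height at most $(n+8)\delta$. Let $d_0$ bound the depths of the
formulas in a typing derivation of $t_0$, and put $h=(n+10)\delta+d_0$. All
instances of these formulas, and all instances of $\fz$-simple formulas, have
height at most $h$.

\smallskip\noindent\emph{Step 2: computability.}
We use Tait's method on well-typed terms. Contexts are left implicit, and a
quantification over terms includes a quantification over larger contexts. For
$A$ normal and of height at most $h$, a term $t:A$ is \emph{computable} when
\begin{itemize}
\item $A$ is basic and $t$ is SN; or
\item $A=B\imp C$, and $t\,u:C$ is computable for every computable $u:B$; or
\item $A=\forall\fx.B$ is not basic, and $t\,\ft:B[\ft/\fx]$ is computable for
every $\ft$.
\end{itemize}
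The usual induction on heights gives three properties of well-typed terms.
\begin{itemize}
\item[(C1)] Computable terms are SN.
\item[(C2)] A term $x\,\bar u$ whose proof arguments are SN is computable.
\item[(C3)] If $t[v/x]\,\bar u$ is computable and $v$ is SN, then
$(\lambda x.t)\,v\,\bar u$ is computable. If $t[\ft/\fx]\,\bar u$ is
computable, then so is $(\lambda\fx.t)\,\ft\,\bar u$.
\end{itemize}
The base case is the standard fact that (C2) and (C3) hold at every type with
``SN'' in place of ``computable''.

\smallskip\noindent\emph{Step 3: instantiating a basic formula.}
Let $\forall\fz.G$ be basic, and let $t$ be an SN term of this type. We claim
that $t\,\fu$ is computable for every $\fu$. Treating such a polymorphic type
as a ground type is an idea known from the analysis of parameter-free
polymorphism \cite{AC}.

Observe first that no instance $(\forall\fy.G')\rho$ of a $\fz$-simple formula
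$\forall\fy.G'$ is basic. Indeed, take $\fy$ fresh for $\rho$. In the normal
form of $G'\rho$, the first argument of an atom headed by $E$ is either the
normal form of $\fz\rho$ or a variable bound by an unfolding of $N$. It is
never $\fy$. So at an instance of a $\fz$-simple formula, computability follows
the connectives of that formula.

Now let $\Gamma\vdash v:A$ with $v$ SN, and let $\rho$ be a first-order
substitution. Let $\theta$ map each $x:B$ of $\Gamma$ to a term of type
$B\rho$, which is computable if $B$ is $\fz$-simple and is a variable
otherwise. We show that
\[
v\rho\theta\text{ is SN, and it is computable at $A\rho$ if $A$ is $\fz$-simple.}
\]
The proof is by induction on the length of the longest reduction of $v$, then
on the size of $v$, for all $\Gamma$, $A$, $\rho$ and $\theta$.
\begin{itemize}
\item Let $v=x\,\bar u$, where the type of $x$ is not $\fz$-simple. Then
$x\theta$ is a variable, and the substituted arguments are SN by induction. We
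conclude by (C2).
\item Let $v=x\,\bar u$, where the type of $x$ is $\fz$-simple. Then $A$ and
the types of the proof arguments are $\fz$-simple. The substituted arguments
are computable by induction. Hence $v\rho\theta$ is computable, and SN by (C1).
\item Let $v$ be an abstraction. If $A$ is $\fz$-simple, apply the induction
hypothesis to the body, after extending $\theta$ by an arbitrary computable
term or $\rho$ by an arbitrary first-order term. Then use (C3) and (C1). If $A$
is not $\fz$-simple, map the bound variable to a fresh variable. The
substituted body is SN, hence so is $v\rho\theta$.
\item Let $v$ have a head redex. The induction hypothesis applies to its head
reduct, and to the argument of the redex if that is a proofterm. We conclude by
(C3).
\end{itemize}
For $\fz$ fresh, $t\,\fz$ is SN, since a reduction of it either stays inside
$t$ or continues in the body of a reduct of $t$. Taking $v=t\,\fz$,
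$\rho=[\fu/\fz]$ and $\theta$ the identity proves the claim.

\smallskip\noindent\emph{Step 4: adequacy.}
For each judgement $\Gamma\vdash t:A$ in the derivation of $t_0$, each $\rho$,
and each substitution $\theta$ of computable terms for $\Gamma\rho$, the term
$t\rho\theta$ is computable at $A\rho$. This is proved by induction on the
derivation. Only two cases differ from the simply typed proof, namely the rules
for $\forall$ when the instance of the quantified formula is basic. For the
introduction, the body is SN by (C1), hence so is the abstraction. For the
elimination we use Step~3. By (C2) and (C1), $t_0$ is SN.

\smallskip\noindent\emph{Step 5: formalisation.}
Read SN as the $\Sigma_1$ statement that reduction lengths are bounded. The
function $\val$ is primitive recursive, because the signature is finite.
Lemma~\ref{conv} is provable in PA from the hypothesis. It uses only
$\chi(a,0)\ne0$, and PA proves the termination of each fixed finite system that
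decreases in a multiset path ordering \cite{Buch}. Subject reduction and the
base cases of (C2) and (C3) are also provable in PA.

For each $k\le h$, the predicates ``has height at most $k$'' and ``is
computable at a formula of height at most $k$'' are arithmetical formulas. They
are obtained from those for $k-1$ by a fixed operation. We unroll the
inductions of Steps~1 and~2, including the proof that the definitions for $k-1$
and $k$ agree on formulas of height at most $k-1$. Each becomes at most $h+1$
repetitions of a fixed pattern of proof. We also unroll the induction of
Step~4, whose length does not depend on $n$. The induction of Step~3 is a
double induction on one arithmetical formula, so it is available in PA. The
resulting proof is obtained primitive recursively from $n$.
\end{proof}

An argument in the style of Rosser now removes the hypothesis.

\begin{theo}[Strong Normalisation of Translations]\label{thA}
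For every scheme $\tau$, every well-typed term of minimal natural deduction
modulo $\R^\tau$ is SN.
\end{theo}

\begin{proof}
Let $t_0$ be such a term. Let $\Theta_n$ be a Turing machine that examines
$l=0,1,2,\dots$ in turn and spends at least one step on each. It halts as soon
as
\begin{enumerate}
\item $t_0$ has no reduction of length $l$, or
\item some $a,b\le l$ form a counterexample to Hypothesis~\ref{hyp} for $n$.
\end{enumerate}
By Lemma~\ref{short}, the halting of $\Theta_n$ has a PA-proof whose code is
primitive recursive in $n$. Choose $n$ so that this code is at most $\Ack(n)$,
and let $b_0$ be least with $n\ll b_0$. By definition of $\ll$, the machine
$\Theta_n$ halts within $b_0$ steps, hence at some $l<b_0$.

Suppose that it halts for the second reason. Then $a\ll b$, so $a<b$, and the
hypothesis must fail because $a\ge n$. By~\eqref{order} we get $n\ll b$. Since
$b<b_0$, this contradicts the choice of $b_0$. So the machine halts for the
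first reason, and $t_0$ is SN.
\end{proof}

\begin{theo}[Strong Normalisation of Ranked Reduction]\label{thB}
Under every ranking, $\rk$ is strongly normalising on the commands, terms and
environments that are well-typed in $\lmmt$ modulo $\R$ or in $\lmmtR$.
\end{theo}

\begin{proof}
Replacing the superdeduction constructs by their interpretations maps $\lmmtR$
into $\lmmt$ modulo $\R$. This map preserves types and ranks, commutes with
substitution, and turns each ranked step into at least one. So it suffices to
treat $\lmmt$ modulo $\R$, which we do by a continuation-passing translation.

Let $k$ be even and larger than the ranks of all variables of the given
proofterm. Write $\neg A$ for $A\imp\bot$, and consider the scheme
\[
\tau\bot=\bot,\qquad \tau(A\imp B)=\neg^k\tau A\imp\neg^{k+2}\tau B,\qquad
\tau(\forall\fx.A)=\forall\fx.\neg^{k+2}\tau A .
\]
It maps formulas congruent modulo $\R$ to formulas congruent modulo $\R^\tau$.
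We translate a command to a term of type $\bot$, and a term or environment $p$
of type $A$ to a term $p^\circ:\neg^{|p|}\tau A$. Put
${\uparrow}t=\lambda b.\,b\,t$. For $l\ge|p|$ of the same parity as $|p|$, put
$p^{(l)}={\uparrow}^{(l-|p|)/2}p^\circ$, which has type $\neg^l\tau A$. With
$\pi^*=\pi^{(k)}$ and $e^*=e^{(k+1)}$, the translation is
\begin{gather*}
\cmd{\pi}{e}^\circ=e^*\pi^*,\qquad x^\circ=x,\qquad\alpha^\circ=\alpha,\qquad
(\mu\alpha.c)^\circ=\lambda\alpha.c^\circ,\qquad(\tmu x.c)^\circ=\lambda x.c^\circ,\\
\fail^\circ=\lambda b.b,\qquad(\pi\cdot e)^\circ=\lambda b.\,b\,\pi^*e^*,\qquad
(\ft\cdot e)^\circ=\lambda b.\,b\,\ft\,e^*,\\
(\lambda x.\pi)^\circ=\lambda a.\lambda b.\,
\bigl({\uparrow}^{(k-|x|)/2}(\lambda x.\,b\,\pi^*)\bigr)\,a,\qquad
(\lambda\fx.\pi)^\circ=\lambda\fx.\lambda b.\,b\,\pi^*.
\end{gather*}
These terms have the announced types.

Consider a command with sides $p$ and $q$. Their ranks have different parities,
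say $|p|>|q|$. Repeating the step $({\uparrow}t)\,u\to_\beta u\,t$ removes the
lifts alternately from the two sides. So the translation of the command reduces
to $p^\circ q^{(|p|-1)}$.

Inside $c^\circ$, a free variable $x$ occurs only as $x^*$, and substitution
does not change the rank of anything but a variable. Hence
$(c[\pi/x])^\circ=c^\circ[\pi^{(|x|)}/x]$ whenever $|\pi|\le|x|$. In that case
\[
\cmd{\pi}{\tmu x.c}^\circ\to_\beta^*(\lambda x.c^\circ)\,\pi^{(|x|)}
\to_\beta(c[\pi/x])^\circ .
\]
The rule for $\mu$ is symmetric. For implication,
\[
\cmd{\lambda x.\pi}{\pi'\cdot e}^\circ\to_\beta^+(\lambda x.\pi)^\circ\,\pi'^*e^*
\to_\beta^+(\tmu x.\cmd{\pi}{e})^*\,\pi'^*=\cmd{\pi'}{\tmu x.\cmd{\pi}{e}}^\circ ,
\]
and the rule for $\forall$ is similar. The translation of every subcommand
occurs in the translation of the whole proofterm. So each ranked step gives at
least one $\beta$-step, and Theorem~\ref{thA} applies.
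\end{proof}

In particular, every well-typed proofterm has a normal form for $\to$. Indeed,
under the call-by-name ranking, every redex of $\to$ has a reduct which is also
reached by a non-empty ranked reduction.

\paragraph{Programming with unrestricted reduction.} The rest of this section
constructs an infinite reduction, in both calculi at once. All programs are
typed in the context $o:O\vdash\kappa:O$. We write
\[
t\,u=\mu\alpha.\cmd{t}{u\cdot\alpha},\qquad
t\,\ft=\mu\alpha.\cmd{t}{\ft\cdot\alpha},\qquad
\star=\mu\_.\cmd{o}{\kappa},
\]
\[
t\oplus u=\mu\alpha.\cmd{\mu\_.\cmd{t}{\alpha}}{\tmu\_.\cmd{u}{\alpha}}.
\]
The filler $\star$ has every type. The choice $t\oplus u$, which is Lafont's
critical pair \cite{GLT}, has any type common to $t$ and $u$. It binds less
tightly than the other binary operations.

We reason by realisability, in the manner of Krivine \cite{Kri}, except that we
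only ask for \emph{some} reduction to succeed. Write $t\may t'$ if
$\cmd{t}{e}\to^*\cmd{t'}{e}$ for every environment $e$. Then
\[
(\lambda x.t)\,u\may t[u/x],\qquad(\lambda\fx.t)\,\ft\may t[\ft/\fx],\qquad
t\oplus u\may t,\qquad t\oplus u\may u .
\]
Since reduction is allowed under $\mu$, $t\may t'$ implies $t\,u\may t'u$ and
$t\,\ft\may t'\ft$. A \emph{behaviour} is a set $X$ of untyped terms such that
$t\may t'\in X$ implies $t\in X$. The set $\All$ of all terms is a behaviour.
Behaviours are closed under intersections and under
\[
X\imp Y=\{t\mid t\,u\in Y\text{ for all }u\in X\},\qquad
\forall X=\{t\mid t\,\ft\in X\text{ for all }\ft\}.
\]
If $t[u/x]\in Y$ for all $u\in X$, then $\lambda x.t\in X\imp Y$, and similarly
for $\forall$. A choice $t\oplus u$ belongs to every behaviour that contains
$t$ or $u$.

In deduction modulo, using a proposition rule leaves no trace in the proofterm.
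In $\lmmtR$ we pass between the two sides of a rule~\eqref{shape} with
\begin{align*}
\pr{fold}_r(t)&=r(\bar\fz?,\mu(\bar x,\alpha).\cmd{t\,\bar\fz\,\bar x}{\alpha}),\\
\pr{unfold}_r(t)&=\lambda\bar\fz.\lambda\bar x.\mu\alpha.
\cmd{t}{r(\bar\fz!,(\tmu(\alpha_i).\cmd{x_i}{\alpha_i})_i,\tmu(y).\cmd{y}{\alpha})}.
\end{align*}
For a behaviour $X$, the set $rX=\{t\mid\pr{unfold}_r(t)\in X\}$ is a
behaviour. Reducing the supercut gives
$\pr{unfold}_r(\pr{fold}_r(t))\,\bar\ft\,\bar u\may t\,\bar\ft\,\bar u'$, where
$u'_i=\mu\alpha_i.\cmd{u_i}{\alpha_i}\may u_i$. Therefore $t\in X$ implies
$\pr{fold}_r(t)\in rX$, provided that $X$ is an intersection of behaviours
$\forall\cdots\forall(X_1\imp\dots\imp X_m\imp Y)$ shaped like the right-hand
side of $r$. Every behaviour that we fold below has this form. Both $\forall$
and $r$ commute with intersections.

So first-order abstractions and applications, folds and unfolds act on
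behaviours exactly as they act on types. \emph{We omit them from the programs,
whose typings tell where they go, and we omit $\forall$ and $r$ at the
corresponding places in behaviours.}

At type $N(\fx)$ we use the behaviours
\[
\cN_a=\bigcap_{(X_l)_{l\in\mathbb N}}
\Bigl(\bigl(\textstyle\bigcap_l(X_l\imp X_{l+1})\bigr)\imp X_0\imp X_a\Bigr),
\]
where $(X_l)_l$ ranges over all sequences of behaviours. When we use a member
of $\cN_a$, we call the chosen sequence the \emph{invariant}. We have
$\hat0=\lambda g.\lambda x.x\in\cN_0$ and
$\hat\fs=\lambda n.\lambda g.\lambda x.\,g\,(n\,g\,x)\in\cN_a\imp\cN_{a+1}$.
More generally, each term $\ft(\bar\fx)$ over $0$, $\fs$ and the symbols $f$
has a program
\[
\hat\ft:N(\fx_1)\imp\dots\imp N(\fx_k)\imp N(\ft),\qquad
\hat\ft\in\cN_{a_1}\imp\dots\imp\cN_{a_k}\imp\cN_{\ft(\bar a)}.
\]
Composition is immediate. For a symbol $f$ take
$\hat f=\lambda\bar n.\lambda m.\,m\,(\hat{\mathsf h}_f\,\bar n)\,(\hat{\mathsf g}_f\,\bar n)$,
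with the code of $N(f(\bar\fx,\fy))$ and the invariant $X_l=\cN_{f(\bar a,l)}$.

For $n:N(\fx)$ and $m:N(\fy)$, put $\pr{gate}(n,m)=\hat\chi\,n\,m\,{\star}$.
The last two codes of~\eqref{codes} give it the types
\[
L(0,\fy)\imp L(\chi(\fx,\fy),\fy)\qquad\text{and}\qquad
(L(0,\fy)\imp O)\imp L(\chi(\fx,\fy),\fy)\imp O .
\]
A gate is always well-typed, and it transmits its argument when the lock is
open:
\begin{equation}\label{gate}
\text{if }n\in\cN_a,\ m\in\cN_b\text{ and }a\ll b,\text{ then }
\pr{gate}(n,m)\in X\imp X .
\end{equation}
Here $X$ is any behaviour, of the form $X'\imp X''$ for the second typing.
Indeed $\hat\chi\,n\,m\in\cN_0$, and we take the invariant $X,\All,\All,\dots$

\paragraph{Computing a later index.} We now write a single program that can
evaluate every closed term of ground type of system T, although it uses
induction at three fixed types only. A \emph{pole} is a set $\pole$ of commands
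such that $c\to c'\in\pole$ implies $c\in\pole$. Fix a pole, and define
behaviours at the types $O$, $M$ and $U$:
\[
\cO=\{t\mid\cmd{t}{\kappa}\in\pole\},\qquad
\cM_b=(\cN_b\imp\cO)\imp\cO,
\]
\[
\cV^\perp=\{u\mid\cmd{u}{\tmu x.\cmd{v\,x}{\kappa}}\in\pole\text{ for all }v\in\cV\}.
\]
Consider the programs
\begin{align*}
\pr{C}&=\lambda g.\mu\alpha.\cmd{g\,(\lambda x.\mu\_.\cmd{x}{\alpha})}{\kappa}
&&:\ (V\imp O)\imp U,\\
\pr{D}&=\lambda u.\lambda v.\mu\_.\cmd{u}{\tmu x.\cmd{v\,x}{\kappa}}
&&:\ U\imp V\imp O .
\end{align*}
The next lemma says that they make the double negation of $U$ a retract of $U$.
Its proof resolves the critical pair in both directions, with the same
environment $e$.

\begin{lem}\label{retract}
If $\cV$ is an intersection of behaviours of the form $X\imp\cO$, then
$\pr{C}\in(\cV\imp\cO)\imp\cV^\perp$ and $\pr{D}\in\cV^\perp\imp\cV\imp\cO$.
\end{lem}

\begin{proof}
The claim about $\pr{D}$ follows from the definition of $\cV^\perp$. Let
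$g\in\cV\imp\cO$ and $v\in\cV$. Put $e=\tmu x.\cmd{v\,x}{\kappa}$ and
$v'=\lambda x.\mu\_.\cmd{x}{e}$. Giving priority to $\mu$, we get
$\cmd{\pr{C}\,g}{e}\to^*\cmd{g\,v'}{\kappa}$. Giving priority to $\tmu$, we get
$\cmd{v'u}{\kappa}\to^*\cmd{u}{e}\to\cmd{v\,u}{\kappa}$ for every term $u$. The
second reduction shows that $v'\in\cV$. The first then shows that
$\cmd{\pr{C}\,g}{e}\in\pole$.
\end{proof}

A \emph{specification} $S=(S^+,S^-)$ is a pair of behaviours, at the types $U$
and $V$ respectively. It describes two representations of the same data.
Intersections of specifications are taken componentwise. For a number $b$ and a
specification $S$, put
\[
\underline b=\bigl(\All\imp\cM_b,\ (\cM_b\imp\All\imp\cO)\imp\cO\bigr),\qquad
{\sim}S=\bigl((S^-)^\perp,\ S^+\imp\cO\bigr).
\]
Let $\cS_0$ consist of all intersections of specifications $\underline b$. Let
$\cS_{d+1}$ consist of all intersections of specifications $\underline b$ and
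${\sim}S$ with $S\in\cS_d$. Then $\cS_d\subseteq\cS_{d+1}$, and
Lemma~\ref{retract} applies to $S^-$ for every $S\in\cS_d$. The following
programs convert one representation into the other, where $n:N(\fx)$:
\begin{align*}
\pr{J}_0&=\lambda u.\lambda u'.\,u'\,(u\,{\star})\,{\star} &
\pr{I}_0&=\lambda v.\lambda\_.\lambda k.\,v\,(\lambda m.\lambda\_.\,m\,k)\\
\pr{J}&=\lambda g.\lambda u.\,(\pr{J}_0\,u\oplus\lambda u'.\,\pr{D}\,u\,(g\,u')) &
\pr{I}&=\lambda g.\lambda v.\,(\pr{I}_0\,v\oplus \pr{C}\,(\lambda v'.\,v\,(g\,v')))\\
j&=n\,\pr{J}\,\pr{J}_0\ :\ U\imp V &
i&=n\,\pr{I}\,\pr{I}_0\ :\ V\imp U .
\end{align*}

\begin{lem}\label{convert}
If $n\in\cN_d$ and $S\in\cS_d$, then $j\in S^+\imp S^-$ and $i\in S^-\imp S^+$.
\end{lem}

\begin{proof}
For $j$ we use the invariant $X_l=\bigcap_{S\in\cS_l}(S^+\imp S^-)$, and for
$i$ the invariant $X'_l=\bigcap_{S\in\cS_l}(S^-\imp S^+)$. The members of an
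intersection can be checked separately, so it suffices to consider
$\underline b$ and ${\sim}S$.

If $u\in\underline b^+$, then $u\,{\star}\in\cM_b$, so
$\pr{J}_0\,u\in\underline b^-$. If $k\in\cN_b\imp\cO$, then
$\lambda m.\lambda\_.\,m\,k\in\cM_b\imp\All\imp\cO$. So $v\in\underline b^-$
implies $\pr{I}_0\,v\in\underline b^+$. This gives $\pr{J}_0\in X_0$ and
$\pr{I}_0\in X'_0$. Through the left summands it also settles the case of
$\underline b$ for $\pr{J}$ and $\pr{I}$.

For ${\sim}S$ with $S\in\cS_l$ we use the right summands and
Lemma~\ref{retract}. If $g\in X_l$, $u\in(S^-)^\perp$ and $u'\in S^+$, then
$g\,u'\in S^-$, so $\pr{D}\,u\,(g\,u')\in\cO$. If $g\in X'_l$ and
$v\in S^+\imp\cO$, then $\lambda v'.\,v\,(g\,v')\in S^-\imp\cO$, and $\pr{C}$
sends this term into $(S^-)^\perp$. Hence $\pr{J}\in X_l\imp X_{l+1}$ and
$\pr{I}\in X'_l\imp X'_{l+1}$.
\end{proof}

We take system T in combinatory form. Its types are generated from $\iota$ by
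$\to$. The \emph{level} of $\iota$ is $0$, and for $k\ge1$ that of
$\sigma_1\to\dots\to\sigma_k\to\iota$ is one more than the largest level of the
$\sigma_i$. Closed terms are built by application from the combinators $\mathbf
K$ and $\mathbf S$, zero, successor and the recursors $\mathbf R$, where
$\mathbf R\,G\,F\,0=G$ and $\mathbf R\,G\,F\,(l+1)=F\,l\,(\mathbf R\,G\,F\,l)$.
They denote functionals in the full type structure over $\mathbb N$. A number
is \emph{$d$-definable} if it is denoted by a closed term whose application
tree has height at most $d$, and whose subterms have types of level at most
$d-2$.

\begin{lem}\label{eval}
There is a program $\pr{eval}:\forall\fx.(N(\fx)\imp M)$ such that
$\pr{eval}\in\cN_d\imp\cM_b$ for every pole, every $d$ and every $d$-definable
number $b$.
\end{lem}

\begin{proof}
Let $d\ge2$ and $n\in\cN_d$, and let $i$ and $j$ be as above. Call a type
\emph{small} if its level is at most $d-2$. For a functional $F$ of type
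$\sigma_1\to\dots\to\sigma_k\to\iota$ with $k\ge0$, define by induction on
types
\[
[F]=\bigcap_{G_1,\dots,G_k}{\sim}\bigl([G_1]\cap\dots\cap[G_k]\cap
{\sim}\underline{F\,G_1\cdots G_k}\bigr).
\]
If the type has level $l$, then $[F]\in\cS_{l+2}$. So Lemma~\ref{convert}
applies to $[F]$ whenever the type is small. In this definition a tuple is
represented by an intersection. It is built with $\oplus$, and its projections
are the identity. Put
\begin{align*}
u\bullet u'&=i\,(\lambda w.\,j\,u\,(u'\oplus w)), &
\pr{in}(m)&=i\,(\lambda w.\,j\,w\,(\lambda\_.m)),\\
\Lambda x.t&=i\,(\lambda x.\,j\,t\,x), &
\pr{out}(u)&=\lambda k.\,j\,u\,(i\,(\lambda w.\,w\,{\star}\,k)).
\end{align*}
The terms $m$ and $\pr{out}(u)$ have type $M$. The terms $u$, $u'$, $t$ and the
other three constructs have type $U$. For $F$ of small type we have:
\begin{itemize}
\item[(a)] if $u\in[F]^+$ and $u'\in[G]^+$, then $u\bullet u'\in[F\,G]^+$;
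\item[(b)] if $t[u/x]\in[F\,G]^+$ for all $G$ and all $u\in[G]^+$, then
$\Lambda x.t\in[F]^+$;
\item[(c)] if $m\in\cM_b$ then $\pr{in}(m)\in[b]^+$, and if $u\in[b]^+$ then
$\pr{out}(u)\in\cM_b$.
\end{itemize}
To see this, let $S$ range over the specifications
$[G_2]\cap\dots\cap[G_k]\cap{\sim}\underline{F\,G\,G_2\cdots G_k}$. Then
$[F\,G]^-$ is the intersection of the $S^+\imp\cO$. Letting $G$ vary as well,
$[F]^-$ is the intersection of the $([G]^+\cap S^+)\imp\cO$.

For (a), if $w\in S^+$ then $u'\oplus w\in[G]^+\cap S^+$, so
$j\,u\,(u'\oplus w)\in\cO$. The argument of $i$ is therefore in $[F\,G]^-$. For
(b), if $u\in[G]^+\cap S^+$ then $j\,t[u/x]\in[F\,G]^-$, so
$j\,t[u/x]\,u\in\cO$. The argument of $i$ is therefore in $[F]^-$. For (c),
recall that $[b]={\sim}{\sim}\underline b$. If $w\in({\sim}\underline b)^+$,
then $j\,w\in\underline b^+\imp\cO$, and $\lambda\_.m\in\underline b^+$. This
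gives the claim for $\pr{in}$. If $k\in\cN_b\imp\cO$, then
$\lambda w.\,w\,{\star}\,k\in({\sim}\underline b)^-$, and $i$ sends this term
into $({\sim}\underline b)^+$. This gives the claim for $\pr{out}$.

We represent the constants of T by five terms of type $U$:
\begin{gather*}
u_K=\Lambda x.\Lambda y.\,x,\qquad
u_S=\Lambda x.\Lambda y.\Lambda z.\,(x\bullet z)\bullet(y\bullet z),\\
u_0=\pr{in}(\lambda k.\,k\,\hat0),\qquad
u_+=\Lambda x.\,\pr{in}(\lambda k.\,\pr{out}(x)\,(\lambda m.\,k\,(\hat\fs\,m))),\\
u_R=\Lambda x.\Lambda y.\Lambda z.\,
i\,\bigl(\lambda w.\,\pr{out}(z)\,(\lambda m.\,j\,t_R\,w)\bigr),\\
\text{where}\quad
t_R=m\,\bigl(\lambda u.\,(u_+\bullet u)\oplus((y\bullet u)\bullet u)\bigr)\,(u_0\oplus x).
\end{gather*}
Each of them lies in $[F]^+$ for every instance $F$ of the corresponding
constant at a small type. For the first four this is immediate from (a)--(c).
For the recursor, let $x\in[G]^+$, $y\in[F]^+$ and $z\in[b]^+$. By (a),
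$X_l=[l]^+\cap[\mathbf R\,G\,F\,l]^+$ is an invariant for the iteration in
$t_R$. So for $m\in\cN_b$ we have $j\,t_R\in[\mathbf R\,G\,F\,b]^-$. This
behaviour is an intersection of behaviours $X\imp\cO$. For $w$ in such an $X$,
we get $\lambda m.\,j\,t_R\,w\in\cN_b\imp\cO$, and $\pr{out}(z)\in\cM_b$. The
argument of $i$ is therefore in $[\mathbf R\,G\,F\,b]^-$, and we conclude
by~(b).

Finally put
\[
\pr{eval}=\lambda n.\,\pr{out}\bigl(n\,(\lambda u.\,u\oplus(u\bullet u))\,
(u_K\oplus u_S\oplus u_0\oplus u_+\oplus u_R)\bigr),
\]
where $\lambda n$ also binds the occurrences of $n$ in $i$ and $j$. Let $X_l$
be the intersection of the $[F]^+$, for $F$ denoted by a term of height at most
$l$ whose subterms have small types. By (a) this is an invariant. If $b$ is
$d$-definable then $X_d\subseteq[b]^+$, and (c) concludes.
\end{proof}

\begin{lem}\label{next}
There is a program $\pr{next}:\forall\fx.(N(\fx)\imp M)$ with the following
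property. For each $a$ there is some $b$ such that $a\ll b$ and, for every
pole, $\pr{next}\in\cN_a\imp\cM_b$.
\end{lem}

\begin{proof}
We use G\"odel's functional interpretation, preceded by the negative
translation \cite{God,AF}. From a PA-proof of a $\Sigma_1$ sentence it
computes, primitive recursively, a closed term of T that denotes a witness.
Given $l$, apply it to all proofs of halting of code at most $l$, and add up
the resulting terms and the numeral $l$. This gives a primitive recursive
function $\psi$ such that some $\psi(l)$-definable number $b\ge l$ bounds the
running times of all the machines concerned. For $l=\Ack(a)$ we have $a\ll b$.

The function $\psi\circ\Ack$ is definable in T. So there is a constant $a_0$
such that $d=\psi(\Ack(a))$ is $(a+a_0)$-definable for all $a$. Put
\[
\pr{next}=\lambda n.\lambda k.\,\pr{eval}\,(\hat\fs^{\,a_0}n)\,
(\lambda m.\,\pr{eval}\,m\,k).
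\]
Let $n\in\cN_a$ and $k\in\cN_b\imp\cO$. By Lemma~\ref{eval},
$\pr{eval}\,(\hat\fs^{\,a_0}n)\in\cM_d$ and
$\lambda m.\,\pr{eval}\,m\,k\in\cN_d\imp\cO$. Hence $\pr{next}\,n\,k\in\cO$.
\end{proof}

\paragraph{Running the paradox.} It remains to write Yablo's argument as a
proofterm.

\begin{theo}[Divergence]\label{thC}
Both in $\lmmt$ modulo $\R$ and in $\lmmtR$, there is a well-typed command
$\Omega\rhd o:O\vdash\kappa:O$ with an infinite reduction for $\to$.
\end{theo}

\begin{proof}
Put
\begin{align*}
\pr{shift}&=\lambda n.\lambda m.\lambda p.\lambda m'.\,
\pr{gate}(m,m')\,\bigl(\lambda p'.\,p\,m'\,(\pr{gate}(n,m')\,p')\bigr),\\
\pr{refute}&=\lambda n.\lambda p.\,\pr{next}\,n\,
\bigl(\lambda m.\,p\,m\,(\pr{gate}(n,m)\,(\pr{shift}\,n\,m\,p))\bigr),\\
\pr{start}&=\lambda m.\,\pr{gate}(\hat0,m)\,(\pr{refute}\,m),\\
\Omega&=\cmd{\pr{refute}\,\hat0\,\pr{start}}{\kappa}.
\end{align*}
The outer gate of $\pr{shift}$ and the gate of $\pr{start}$ have the second of
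the two gate types. The other gates have the first. We obtain
\begin{gather*}
\pr{shift}:\forall\fx.\forall\fy.(N(\fx)\imp N(\fy)\imp L(0,\fx)\imp L(0,\fy)),\\
\pr{refute}:\forall\fx.(N(\fx)\imp L(0,\fx)\imp O),\qquad \pr{start}:L(0,0).
\end{gather*}
So $\Omega$ is well-typed.

The commands that have a reduction of length at least $l$ form a pole. Let
$\cO_l$ be the corresponding behaviour at type $O$, so that $\cO_0=\All$. By
recursion on $l$, define behaviours at type $L(0,\fx)$:
\[
\cY_a^l=\bigcap_{b\,:\,a\ll b}\ \bigcap_{l'<l}\
\bigl(\cN_b\imp\cY_b^{l'}\imp\cO_{l'}\bigr).
\]
They decrease as $l$ grows.

First, $a\ll b$ implies
$\pr{shift}\in\cN_a\imp\cN_b\imp\cY_a^l\imp\cY_b^l$. Indeed, take $n$, $m$ and
$p$ in the first three behaviours. Let $b\ll b'$, $m'\in\cN_{b'}$ and $l'<l$.
By transitivity $a\ll b'$. So~\eqref{gate} gives
\[
\lambda p'.\,p\,m'\,(\pr{gate}(n,m')\,p')\in\cY_{b'}^{l'}\imp\cO_{l'},
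\]
and $\pr{gate}(m,m')$ preserves this behaviour.

Second, $\pr{refute}\in\cN_a\imp\cY_a^l\imp\cO_l$ for all $a$ and $l$. This is
trivial for $l=0$. Let $n\in\cN_a$ and $p\in\cY_a^{l+1}\subseteq\cY_a^l$, and
take $b$ from Lemma~\ref{next}. For $m\in\cN_b$, the first point
and~\eqref{gate} give $\pr{gate}(n,m)\,(\pr{shift}\,n\,m\,p)\in\cY_b^l$. The
last argument of $\pr{next}$ is therefore in $\cN_b\imp\cO_l$. By
Lemma~\ref{next}, the body of $\pr{refute}$ is in $\cO_l$. Reaching this body
takes at least one step, so $\pr{refute}\,n\,p\in\cO_{l+1}$.

The second point and~\eqref{gate} give $\pr{start}\in\cY_0^l$ for all $l$.
Hence $\pr{refute}\,\hat0\,\pr{start}\in\cO_l$ for all $l$, that is, $\Omega$
has arbitrarily long reductions. By K\"onig's lemma it has an infinite one.
\end{proof}

\section{Conclusion}

Strong normalisation of classical cut-elimination is a strictly stronger
property of a theory than its strong normalisation under all rankings and all
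translation schemes together. This is so even for a finite, confluent and
terminating rewrite system in which every proof has a normal form. In
particular, for our system $\R$ and any scheme $\tau$, no map from well-typed
commands to well-typed terms modulo $\R^\tau$ can send each step of $\to$ to a
non-empty $\beta$-reduction. The translation method of \cite{DW03,AH} therefore
cannot be upgraded to a general proof of strong normalisation.

The result also bears on the programme outlined in \cite{H11}. Up to currying,
all our proposition rules have the shape that is associated there with a single
pattern, and every polarised reduction of them terminates. What such a reading
misses is visible in Lemma~\ref{retract}. When one environment may both be
captured by a $\mu$ and receive a $\mu$-term as an argument, a type contains
its own double negation. A single type can then hold functionals of every
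finite level.

Our construction has limits. It uses term rules to evaluate $\chi$, and we do
not know whether proposition rules of the shape~\eqref{shape} alone suffice.
The relation $\ll$ is defined from provability, and an example from ordinary
mathematics would be of interest. We have not treated Urban's calculus
\cite{UB}. Finally, we leave open whether bounding the ranks by $2,4,6,\dots$
gives a strict hierarchy of termination properties of theories.

\end{document}
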